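# Computing the Holt-Klee Paths in Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

By a theorem of Holt and Klee, a $d$-polytope directed by a linear function in general position has $d$ vertex-disjoint monotone paths from source to sink. The time bound of Avis and Kaluzny for computing them is proportional to the number of lex-positive bases, which can be exponential in the number $n$ of inequalities. For rational input of bit length $L$, we compute the $d$ paths deterministically in time
$$L^{O(1)}\min\{\sigma,\ n^{2\sqrt n},\ (30n/d)^{d/3}\},$$
where $\sigma$ is the length of the longest shadow path. The polytope may be degenerate, and the same expression bounds the total length of the paths. The algorithm combines multiplicative weights, a rescaling procedure, and shortcuts of shadow paths. Unless P = NP, the time bound does not extend to $(1+\theta)d$ paths for any fixed $\theta>0$.

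## 1 Introduction

Let $P$ be a $d$-polytope given by $n>d\ge2$ rational inequalities. Let $cx$ be a rational linear function in general position, meaning that no two vertices have the same value. Directing each edge towards its larger end gives an acyclic digraph $D_c(P)$ with a source $s$ and a sink $t$. Its directed paths are called *monotone*. Distinct $s$-$t$ paths are *disjoint* if they meet only in $s$ and $t$.

We write $L$ for the bit length of the input, and "polynomial" always means $L^{O(1)}$. We use freely that linear programs can be solved in polynomial time and that their vertices have polynomial size [16].

**Theorem 1 (Holt and Klee [9])** *The digraph $D_c(P)$ contains $d$ disjoint $s$-$t$ paths.*

Avis and Kaluzny computed such paths by running a flow algorithm on the implicitly given digraph.

**Theorem 2 (Avis and Kaluzny [1, Theorem 3])** *When $k$ disjoint $s$-$t$ paths exist, they can be found with $O(knd^3|B|)$ arithmetic operations, where $|B|$ is the number of lex-positive bases.*

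We know of no later improvement. The number $|B|$ equals the number $|V|$ of vertices when $P$ is simple, and can be far larger otherwise. For polars of cyclic polytopes, $|V|$ is already at least $(n/d)^{\lfloor d/2\rfloor}$.

Much more is known about a single path. Kalai [11] showed that there is always a monotone path to the sink of length at most $n^{2\sqrt n}$, and the method of Kalai and Kleitman [12] gives a quasi-polynomial bound. Finding a shortest such path is NP-hard even on simple polytopes [4]. These upper bounds do not carry over directly to disjoint paths, since Menger's theorem fails for paths of bounded length [14].

A natural supply of paths comes from the shadow method [8]. A *shadow path*, or coherent monotone path [3], is traced by the maximizer of a second, generic linear function over the level sets of $cx$ in $P$. Black and Xue [5] recently constructed polytopes with $O(d^2)$ facets on which every shadow path has length $2^{\Omega(d)}$.

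Let $\sigma$ be the largest length of a shadow path of $P$ for the given $c$, and put
$$M=\min\{\sigma,\ n^{2\sqrt n},\ (30n/d)^{d/3}\}.$$
We compute $d$ disjoint paths in time $L^{O(1)}M$. For $k\le d$, and up to a factor polynomial in $L$, this improves Theorem 2 in three ways.

1. The time is subexponential in $n$. For $n=O(d)$ and $n\ge 2d$, the worst case falls from $2^{\Theta(d)}$ to $2^{O(\sqrt d\log d)}$.
2. When $n/d$ is large, the worst-case exponent falls from $\lfloor d/2\rfloor$ to $d/3$.
3. Since $\sigma<|V|$, the dependence on degeneracy disappears.

To our knowledge, even the existence of $d$ disjoint monotone paths of total length $L^{O(1)}n^{2\sqrt n}$ is new. If $s$ or $t$ is a simple vertex, then $d$ paths form a maximum collection. For general polytopes we show that asking for $(1+\theta)d$ paths is NP-hard even when $M$ is polynomial.

The algorithm has three components:

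- multiplicative weights, as used for flows by Garg and Könemann [7], to reduce each augmentation to polynomially many path computations;
- barycentric spanners [2] and a regularized form of Forster's rescaling [6], to choose the direction of each shadow path;
- shortcuts through faces, in the spirit of Kalai [11] and Larman [13], to shorten a shadow path while keeping it near the boundary of the shadow.

Sections 2, 3 and 4 treat these in turn. Section 5 assembles the algorithm, and Section 6 gives its complexity and the hardness result. Throughout we use the constants
$$\varepsilon=\frac1{144d^2},\qquad \delta=\Big(\frac{\varepsilon}{400d^4}\Big)^2,\qquad \kappa=\frac{\delta}{320d^4}.$$

## 2 Disjoint Paths in a Weighted Digraph

Let $D$ be an acyclic digraph with vertices $s,t$ and no arc $st$. The other vertices are called *inner*, and we assume that there are at most $2^n$ of them. Each inner vertex has a *layer* in $\{1,\dots,m\}$, while $s$ has layer $0$ and $t$ has layer $m+1$. Layers do not decrease along arcs. Put
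$$\lambda=\frac1{d^2m},\qquad \eta=\varepsilon\lambda,\qquad T=\lceil 2nd/\eta^2\rceil .$$

Suppose that we have disjoint $s$-$t$ paths $Q_1,\dots,Q_k$, where $1\le k<d$. Their vertices are called *old*. A *weighting* $w$ is positive on the old inner vertices, is zero elsewhere, and sums to 1 on each $Q_a$. An $s$-$t$ path is *light* if its weight is at most $1-\eta$. If light paths can always be found, the following procedure gains one disjoint path.

**Algorithm 1 (Augment)** Give each old inner vertex $v$ a counter $e(v):=0$. Repeat $T$ times:

1. Let $w$ be the weighting proportional to $(1+\eta)^{e(v)}$ on each $Q_a$.
2. Find a light path and increment the counters on it.

Finally, perform one flow augmentation, with unit vertex capacities, in the union $U$ of the $Q_a$ and the $T$ light paths.

**Proposition 1** *The digraph $U$ contains $k+1$ disjoint $s$-$t$ paths, so the augmentation succeeds.*

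**Proof.** Let $Z=\prod_a\sum_v(1+\eta)^{e(v)}$, where $v$ ranges over the inner vertices of $Q_a$. Initially $Z\le2^{nd}$. A light path $R$ multiplies $Z$ by
$$\prod_a\big(1+\eta\,w(R\cap Q_a)\big)\le \exp(\eta-\eta^2).$$
If the claim fails, Menger's theorem gives a set of $k$ inner vertices that meets every $s$-$t$ path of $U$. This set has exactly one vertex on each $Q_a$, and its final counters sum to at least $T$. Expanding the product that defines $Z$, we get
$$\exp\big(T(\eta-\eta^2/2)\big)\le(1+\eta)^T\le Z\le2^{nd}\exp\big(T(\eta-\eta^2)\big).$$
Thus $T\eta^2/2\le nd\ln2$, contrary to the choice of $T$. □

To obtain a light path, it is enough to meet one condition in each of a few layers.

**Proposition 2** *Given a weighting, we can choose $r\le k$ layers $j_1<\dots<j_r$, and nonnegative masses $\nu_i$ on the old vertices of layer $j_i$, such that:*

(a) *the masses $\nu_1,\dots,\nu_r$ together sum to $k$;*

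(b) *if an $s$-$t$ path $\pi$ has $\nu_i(\pi)\le1-\varepsilon$ for every $i$, then $\pi\cup Q_1\cup\dots\cup Q_k$ contains a light path.*

**Proof.** For $v$ on $Q_a$, let $\alpha(v)$ be the weight that precedes $v$ on $Q_a$. Put $\beta(v)=\alpha(v)+w(v)$ and $I(v)=[\alpha(v),\beta(v)]$. In particular, $I(s)=\{0\}$ and $I(t)=\{1\}$.

Mark the number $\beta(v)$ whenever $v$ and its successor on $Q_a$ are inner vertices of different layers. There are at most $k(m-1)$ marks, so some open interval $J\subseteq(0,1)$ of length $1/(km)$ contains none. For each $a$, the vertices of $Q_a$ whose intervals meet $J$ lie in a single layer. Let $j_1<\dots<j_r$ be the layers obtained in this way.

Let $\theta_0$ be the left end of $J$, and put $\theta_i=\theta_0+i\lambda$ and $J_i=(\theta_{i-1},\theta_i)$. Since $r\lambda\le1/(km)$, each $J_i$ lies in $J$. For an old vertex $v$ of layer $j_i$ define
$$\nu_i(v)=|I(v)\cap J_i|/\lambda .$$
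Each $Q_a$ contributes mass 1 for one index $i$ and nothing for the others. This proves (a).

For (b), take the largest $i\le r$ such that every old vertex $v$ of $\pi$ with $\beta(v)>\theta_{i-1}$ has layer at least $j_i$. The index 1 qualifies, because such a vertex is equal to, or comes after, a vertex of its own path whose interval meets $J$.

Let $z$ be the first old vertex of $\pi$ with $\beta(z)\ge\theta_i$. If $i<r$, maximality gives an old vertex of $\pi$ with $\beta>\theta_i$ and layer below $j_{i+1}$. Hence $z$ also has layer below $j_{i+1}$. Let $x$ be the last old vertex of $\pi$, at or before $z$, with $\alpha(x)\le\theta_{i-1}$.

Consider an old vertex of the subpath $\pi[x,z]$ whose interval meets $J_i$. Its layer is one of $j_1,\dots,j_r$, is at least $j_i$, and is below $j_{i+1}$ if $i<r$. So its layer is $j_i$, and therefore
$$\sum_{\text{old }v\in\pi[x,z]}|I(v)\cap J_i|\le(1-\varepsilon)\lambda. \tag{1}$$
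In particular $x\ne z$, since otherwise $I(x)\supseteq J_i$. By the choice of $x$ and $z$, every old vertex $v$ strictly between them has $I(v)\subseteq J_i$. Also
$$\beta(x)\le\theta_{i-1}+|I(x)\cap J_i|,\qquad \alpha(z)\ge\theta_i-|I(z)\cap J_i|.$$
Now follow an old path from $s$ to $x$, then $\pi$ to $z$, and then an old path to $t$. Since $D$ is acyclic, this is a path. By (1), its weight is at most $\theta_{i-1}+(1-\varepsilon)\lambda+1-\theta_i=1-\eta$. □

## 3 Finding Directions: Rescaling and Local Search

For a polytope $K\subset\mathbb R^{d-1}$ and a vector $f$, define
$$\operatorname{cap}(K,f)=\Big\{x\in K:\ f\cdot x\ge\max_K f-\kappa\big(\max_Kf-\min_Kf\big)\Big\}.$$
We need one direction whose caps carry little mass in several polytopes at once. These polytopes may have very different shapes.

**Proposition 3** *Let $K_1,\dots,K_r\subset\mathbb R^{d-1}$, with $r<d$, be full-dimensional, each given as the projection of a polytope with a description of polynomial size. Let $\nu_j$ be a nonnegative mass on finitely many points of $K_j$. Suppose that there are $N\le2^n$ such points in all, and that their total mass is an integer $k$ with $1\le k\le d-1$. Suppose also that the points, and a common denominator of the masses, have polynomial size. Then in time $L^{O(1)}N$ we can find $f\neq0$, of polynomial size, with*
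$$\nu_j(\operatorname{cap}(K_j,f))\le1-\varepsilon\qquad(j=1,\dots,r).$$

**Proof.** Scale the masses up so that their total is $d-1$. We regard mass points of different polytopes as distinct, and write $\nu(x)$ for the mass of $x$. The problem is unchanged if one $K_j$, together with its mass points, is translated or multiplied by a positive number. We may also apply one invertible matrix $A$ to all of them, since a solution $f$ of the new problem gives the solution $A^Tf$ of the old one.

*Step 1: centring.* By linear programming, find $d$ affinely independent points $p_{j1},\dots,p_{jd}$ of $K_j$, each the projection of a vertex. While some projected vertex has a barycentric coordinate of absolute value greater than 2, exchange it for the corresponding $p_{ji}$. This is tested by $2d$ linear programs. Each exchange more than doubles the volume of the simplex, and that volume is a positive rational of polynomial size. So there are polynomially many exchanges.

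Translate $K_j$ so that $\sum_ip_{ji}=0$. Every point of $K_j$ is now a linear combination of the $p_{ji}$ with coefficients in $[-2,2]$.

*Step 2: rescaling.* For a mass point $x$ of $K_j$, let $C_x$ be the positive definite matrix $xx^T+\delta\sum_ip_{ji}p_{ji}^T$. For invertible $A$ put
$$\Phi(A)=\sum_x\nu(x)\ln\operatorname{tr}(AC_xA^T)-\ln\det(AA^T),\qquad H(A)=\sum_x\nu(x)\frac{AC_xA^T}{\operatorname{tr}(AC_xA^T)}.$$
By the arithmetic-geometric mean inequality, $\operatorname{tr}(AC_xA^T)\ge\det(AC_xA^T)^{1/(d-1)}$. Hence
$$\Phi(A)\ge\frac1{d-1}\sum_x\nu(x)\ln\det C_x\ge-L^{O(1)}.$$
Also $\Phi(I)\le L^{O(1)}$.

Put $\zeta=\varepsilon/d^2$ and start with $A=I$. For each of the unit vectors $u=e_i$ and $u=(e_i\pm e_l)/\sqrt2$, $i\ne l$, compute $u^TH(A)u$ to within $\zeta/4$ by rounding its terms. If a computed value exceeds $1+3\zeta/4$, replace $A$ by $(I-\frac\zeta8uu^T)A$ and repeat.

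Write $1-\mu=(1-\zeta/8)^2$, so that $\zeta/8\le\mu\le\zeta/4$. A replacement subtracts $\mu\,u^TAC_xA^Tu$ from each trace and multiplies $\det(AA^T)$ by $1-\mu$. It therefore changes $\Phi$ by at most
$$-\mu(1+\zeta/2)-\ln(1-\mu)\le-\mu\zeta/2+\mu^2\le-\zeta^2/32.$$
So the process stops after polynomially many replacements. Since each $uu^T$ has entries in $\{0,1,\pm\frac12\}$, the matrix $A$ remains rational and of polynomial size.

At the end, $u^THu\le1+\zeta$ for every test vector. As $\operatorname{tr}H=d-1$, the diagonal entries of $H$ lie between $1-(d-2)\zeta$ and $1+\zeta$. The off-diagonal entries then have absolute value at most $(d-1)\zeta$. Thus every eigenvalue is at most $1+d^2\zeta=1+\varepsilon$.

Apply $A$, and scale each $K_j$ by a power of 2 so that $1\le\sum_i|p_{ji}|^2\le4$. This scaling does not change $H$. By Step 1, $|x|\le4\sqrt d$ on every $K_j$. Put $\tilde x=x/\sqrt{|x|^2+4\delta}$. Since $\operatorname{tr}C_x\le|x|^2+4\delta$ in the new coordinates,
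$$\sum_x\nu(x)(u\cdot\tilde x)^2\le1+\varepsilon\quad\text{for every unit vector }u. \tag{2}$$

*Step 3: local search.* We keep a list, initially empty, of disjoint sets $E_1,\dots,E_\ell$ of mass points, each of mass greater than $1-\varepsilon$. With $E_a$ we keep a rational vector $z_a$, with $1\le|z_a|\le2$, whose direction $u_a=z_a/|z_a|$ satisfies
$$|\tilde x-u_a|\le\varepsilon\qquad(x\in E_a). \tag{3}$$
Since $d(1-\varepsilon)>d-1$, any such list has $\ell\le d-1$. It therefore suffices to describe a round that either finds $f$ or extends the list.

For $a\ne b$, apply (2) with $u=u_a$ and keep only the terms from $E_a$ and $E_b$. This gives
$$(1-\varepsilon)^3+(1-\varepsilon)\max\{0,|u_a\cdot u_b|-\varepsilon\}^2\le1+\varepsilon.$$
Hence every $x\in E_a$ satisfies $|\tilde x\cdot u_b|\le2\varepsilon+2\sqrt{\varepsilon/(1-\varepsilon)}\le3\sqrt\varepsilon=1/(4d)$. It follows that
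$$\tilde x\cdot\sum_bz_b\ge1-\varepsilon-\frac{d-2}{2d}\ge\frac12\qquad(x\in E_a). \tag{4}$$

Let $S_j$ consist of the mass points of $K_j$ and the points $p_{ji}$. Choose any $x_j\in S_j$ for each $j$, and put
$$f=\sum_jx_j-10d^2\sum_bz_b.$$
For every such choice $|\sum_jx_j|\le4d^2$, and so $|f|\le20d^3$. Moreover, (4) shows that
$$f\cdot x<0\qquad(x\in E_1\cup\dots\cup E_\ell). \tag{5}$$
While replacing one $x_j$ by another point of $S_j$ increases $|f|^2$ by more than $\delta$, make that replacement. After at most $400d^6/\delta$ replacements we have
$$2f\cdot(x_j-x)\ge|x-x_j|^2-\delta\qquad(x\in S_j,\ 1\le j\le r). \tag{6}$$
Averaging (6) over $x=p_{j1},\dots,p_{jd}$ gives $2f\cdot x_j\ge1/d-\delta$. Consequently
$$f\cdot x_j\ge\frac1{4d},\qquad f\ne0,\qquad |x_j|\ge\frac1{80d^4}.$$

If every cap has mass at most $1-\varepsilon$, return $f$. Otherwise let $E$ be the set of mass points in some $\operatorname{cap}(K_j,f)$ of larger mass. We have $\max_{K_j}f-\min_{K_j}f\le160d^4$, so each $x\in E$ satisfies
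$$f\cdot x\ge f\cdot x_j-\delta/2>0.$$
By (5), $E$ is disjoint from the listed sets. By (6), $|x-x_j|^2\le2\delta$ for $x\in E$.

The vectors $(x,2\sqrt\delta)$ and $(x_j,0)$ are therefore at distance at most $\sqrt{6\delta}$. Normalizing both and dropping the last coordinate gives
$$\Big|\tilde x-\frac{x_j}{|x_j|}\Big|\le\frac{2\sqrt{6\delta}}{|x_j|}\le400d^4\sqrt\delta=\varepsilon.$$
So (3) holds if we append $E$ to the list, together with $x_j$ scaled by a suitable power of 2.

Steps 2 and 3 make polynomially many passes through the $N$ points, using numbers of polynomial size. This proves the time bound. □

## 4 Finding Paths: Shadows and Shortcuts

Find $s$ and $t$ by linear programming. Choose affine coordinates $(y,h)\in\mathbb R^{d-1}\times\mathbb R$ in which $s=(0,0)$, $t=(0,1)$, and the *height* $h$ is an increasing affine function of $cx$. Cramer's rule gives a number $\omega=2^{-L^{O(1)}}<1/2$ that is smaller than the difference in height between any two vertices.

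Fix $f\in\mathbb R^{d-1}$ of polynomial size, and write $f(v)=f\cdot y$ for $v=(y,h)$. For a face $F$, let $\gamma_F(h)$ be the point of $F$ at height $h$ that lexicographically maximizes $(f\cdot y,y_1,\dots,y_{d-1})$. This tie-breaking amounts to a small generic perturbation of $f$, so $\gamma_F$ is a shadow path of $F$. We use two of its properties.

- The function $h\mapsto f(\gamma_F(h))$ is concave, because $F$ is convex.
- If a point of $\gamma_F$ lies in a face $F'\subseteq F$, then it also lies on $\gamma_{F'}$.

We can compute $\gamma_F(h)$ with $d$ linear programs, and its tight inequalities identify the edge or vertex that contains it. Evaluating at height $\omega$ above a vertex of $\gamma_F$ yields the next vertex. Thus a step along $\gamma_F$ takes polynomial time, however degenerate $P$ is.

We can also search $\gamma_F$ without walking along it. Suppose that some property holds at one vertex and fails at a later one. Bisect on the height, each time testing the last vertex at or below the current height. After $O(\log(1/\omega))$ tests, we have a vertex where the property holds and whose successor fails it.

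The next algorithm takes vertices $u,v$, with $u$ not above $v$, that lie on $\gamma_F$, where $F$ is the smallest face containing both. Let $q=\dim F$. The algorithm uses integers $b\ge1$ and $1\le q'<q$, which depend on $q$ and are specified below. Two vertices are *close* if they lie in a common face of dimension at most $q'$.

**Algorithm 2 (Shortcut$(u,v)$)** If $q\le1$, return $F$. Otherwise let $u=z_0,\dots,z_N=v$ be the vertices of $\gamma_F$ from $u$ to $v$. They are computed only when needed. *Block $i$* consists of $z_i,\dots,z_{\min(i+b-1,N)}$.

1. Store block 0.
2. If $v$ is stored or is close to a stored vertex, go to 4.
3. Call $i$ *good* if block $i$ contains a vertex close to a stored vertex. The index of the last stored vertex is good, and $N$ is not. Bisect between them to find a good $i$ such that $i+1$ is not good. Then $z_i$ must be close to a stored vertex $x$. Store block $i+1$ together with the link $(x,z_i)$, and go to 2.
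4. If $v$ is not stored, link it to a stored vertex close to it. Trace back from $v$ to $u$ through blocks and links. A block beginning at $z_{i+1}$ is entered by its link $(x,z_i)$ and the edge $z_iz_{i+1}$. Replace each link used by a recursive call, and return the resulting path.

The recursive calls are legitimate by the second property of shadow paths, and their faces have dimension at most $q'$. The output is monotone. By concavity and induction, each of its vertices $x$ satisfies
$$f(x)\ge\min\{f(u),f(v)\}. \tag{7}$$

**Proposition 4** *Given vertices $u,v$ of $\gamma_P$, with $u$ not above $v$, we can compute a monotone $u$-$v$ path satisfying (7) in time $L^{O(1)}M$.*

**Proof.** In one call of Algorithm 2, vertices of different stored blocks are never close. Every stored block is *full*, meaning that it has $b$ vertices, except possibly a last block that contains $v$. The returned path leaves each block by at most one link, and it leaves a block containing $v$ by none. So there are at most as many recursive calls as full blocks.

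Let $W(q)$ be the largest number of vertices stored by a call of dimension at most $q$, including its descendants. A call with $q\le1$ counts as 1. The length of the output is at most $W(q)$. We consider two rules for $b$ and $q'$.

*Rule A: $b=1$ and $q'=\max\{1,q-\lceil q^2/n\rceil\}$.* For each stored vertex, choose a set $I$ of $q$ tight inequalities that are linearly independent on the direction space of $F$. Two stored vertices with sets $I,I'$ lie in a face of dimension at most $q-|I\cap I'|$. They are not close, so $|I\cap I'|<q^2/n$.

The vectors $\chi_I-(q/n)\mathbf 1$ therefore have pairwise negative inner products. They lie in a space of dimension $n-1$, so there are at most $n$ of them. Thus a call stores at most $n$ vertices and makes at most $n$ recursive calls.

Let $q_1>q_2>\dots$ be the dimensions, all at least 2, of a chain of nested calls. Then $q_{i+1}\le q_i-q_i^2/n$, which gives $1/q_{i+1}\ge1/q_i+1/n$. Since $q_1<n$, we get $q_i<n/i$. Hence fewer than $\sqrt n$ of the $q_i$ exceed $\sqrt n$, and at most $\sqrt n-1$ do not. The depth $\ell$ is therefore less than $2\sqrt n-1$, and
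$$W(d)\le n+n^2+\dots+n^\ell+n^\ell\le n^{\ell+1}\le n^{2\sqrt n}.$$

*Rule B: $b=\lceil\rho_q^{\,q}\rceil$ and $q'=q-1$, where $\rho_q=(11n/q)^{1/3}>2$.* Ignore the inequalities that are tight on all of $F$. Two vertices are then close exactly when they share a tight inequality.

Suppose that $p$ inequalities are tight somewhere on a given full block. They define a $q$-dimensional polyhedron in the affine hull of $F$, and the block consists of vertices of this polyhedron. One more inequality makes it bounded without losing these vertices. The Upper Bound Theorem [15] now gives
$$b\le\binom{p+1-\lceil q/2\rceil}{\lfloor q/2\rfloor}+\binom{p-\lfloor q/2\rfloor}{\lceil q/2\rceil-1}\le2\binom p{\lfloor q/2\rfloor}\le\Big(\frac{11p}q\Big)^{q/2}.$$
So $p\ge n/\rho_q$. Different blocks have disjoint sets of tight inequalities, and hence there are at most $\rho_q$ full blocks. Therefore
$$W(q)\le(\rho_q+1)b+\rho_qW(q-1)\le2\rho_q^{\,q+1}+\rho_qW(q-1).$$
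Since $\rho_q$ decreases with $q$, induction gives $W(q)\le2q\rho_1\prod_{i\le q}\rho_i$. Using $d!\ge(d/e)^d$, we obtain
$$W(d)\le2d(11n)^{1/3}(30n/d)^{d/3}.$$

Under either rule, one vertex can be tested against all stored vertices in polynomial time. Under Rule A there are at most $n$ of them, and under Rule B we keep the union of their tight sets. A bisection therefore costs $L^{O(1)}b$, which we charge to the full block stored just before it. The total time is $L^{O(1)}W(d)$.

A third method is to walk along $\gamma_P$ from $u$ to $v$. This satisfies (7) and takes time $L^{O(1)}\sigma$. Interleave the three methods and return the first answer. □

## 5 Description of the Algorithm

Let $D=D_c(P)$, except that the arc $st$, if present, is subdivided at its midpoint. Define heights $h_0<h_1<\cdots$ by
$$\frac{h_j}{1-h_j}=\omega(1+\kappa)^j,$$
and let $m$ be the first index with $h_m>1-\omega$. Then $m=O(\kappa^{-1}\log(1/\omega))$ is polynomial. An inner vertex belongs to layer $j$ if its height lies in $[h_{j-1},h_j)$. Since $h_0<\omega$, every inner vertex has a layer, and Section 2 applies to $D$. For $1\le j\le m$ put
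$$K_j=\{y:\ (y,h)\in P\text{ for some }h\in[h_{j-1},h_j]\}.$$
These polytopes are full-dimensional and contain 0.

Given $f$, we form an $s$-$t$ path $\pi_f$ as follows. If $\gamma_P$ is the edge $st$, then $\pi_f$ is that subdivided edge. Otherwise, in each layer containing a vertex of $\gamma_P$, locate the first and last such vertices $u$ and $v$. Replace the part of $\gamma_P$ between them by the path of Proposition 4.

**Proposition 5** *Every inner vertex $(y,h)$ of $\pi_f$ in layer $j$ satisfies $y\in\operatorname{cap}(K_j,f)$.*

**Proof.** The function $\psi(h)=f(\gamma_P(h))$ is concave and vanishes at 0 and 1. For $0<h\le h'<1$ this gives
$$\psi(h)\ge\frac h{h'}\psi(h'),\qquad\psi(h')\ge\frac{1-h'}{1-h}\psi(h).$$
If $h,h'\in[h_{j-1},h_j]$, both fractions are at least $1/(1+\kappa)$. So throughout this interval
$$\psi(h)\ge(1-\kappa)\max_{K_j}f\ge\max_{K_j}f-\kappa\big(\max_{K_j}f-\min_{K_j}f\big),$$
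where we used $0\in K_j$. This proves the claim for the points of $\gamma_P$. A replacement path stays in its layer because it is monotone, and it inherits the bound by (7). □

**Algorithm 3 ($d$ Disjoint Monotone Paths)**

**Input:** $n$ rational inequalities defining a $d$-polytope $P$, and a rational function $cx$ in general position.

**Output:** $d$ disjoint $s$-$t$ paths in $D_c(P)$.

1. Compute the coordinates and the layers. Set $Q_1:=\pi_f$ for $f=e_1$.
2. For $k=1,\dots,d-1$, replace $Q_1,\dots,Q_k$ by $k+1$ disjoint paths, using Algorithm 1 with the subroutine below.
3. Output $Q_1,\dots,Q_d$.

**Light Path$(w)$:**

(a) Compute the layers $j_i$ and masses $\nu_i$ of Proposition 2. Place the mass of each vertex $(y,h)$ of layer $j_i$ at the point $y$ of $K_{j_i}$.

(b) Apply Proposition 3 to $K_{j_1},\dots,K_{j_r}$ to obtain $f$.

(c) Compute $\pi_f$, and return the light path constructed from it in Proposition 2.

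## 6 Complexity & Hardness

### 6.1 Complexity

**Lemma 1** *Algorithm 3 returns $d$ disjoint $s$-$t$ paths. Every path that it holds lies in the union of the $1+(d-1)T$ paths $\pi_f$ that it computes.*

**Proof.** By Propositions 3 and 5, $\nu_i(\pi_f)\le1-\varepsilon$ for every $i$. So Proposition 2 supplies a light path, and Proposition 1 shows that every augmentation succeeds. Neither construction uses an arc outside the old paths and the paths $\pi_f$. □

**Lemma 2** *Algorithm 3 takes time $L^{O(1)}M$.*

**Proof.** Both $m$ and $T$ are polynomial. The counters are at most $T$, so the weights and masses in one call of Light Path have a common denominator of polynomial size. The mass points come from vertices of $D$. Hence Proposition 3 applies, and the size of $f$ has the same polynomial bound in every call.

By Proposition 4, each $\pi_f$ is computed in time $L^{O(1)}M$, and so has at most that length. By Lemma 1, the number of stored vertices and arcs is always $L^{O(1)}M$. Computing the weights, the masses, a direction, a light path or an augmentation costs this number times a polynomial. Each of these is done polynomially often. □

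**Theorem 3** *Let $P$ be a $d$-polytope, possibly degenerate, given by $n$ rational inequalities. Let $cx$ be a rational function in general position, and let $L$ be the input length. Then $d$ disjoint monotone $s$-$t$ paths can be found deterministically in time*
$$L^{O(1)}\min\{\sigma,\ n^{2\sqrt n},\ (30n/d)^{d/3}\}.$$
*The same bound holds for the space used and for the total length of the paths.*

**Proof.** Combine Lemmas 1 and 2. □

If we omit the shortcuts, each $\pi_f$ is a shadow path. Lemma 1 then gives a structural strengthening of Theorem 1 for rational input.

**Corollary 1** *Under the hypotheses of Theorem 3, there are $L^{O(1)}$ shadow paths whose union contains $d$ disjoint $s$-$t$ paths.*

### 6.2 More Than $d$ Paths

Theorem 2 also applies when $k>d$. We show that Theorem 3 cannot be extended far in this direction, unless P = NP.

**Theorem 4** *Fix $\theta>0$. It is NP-hard to decide whether $D_c(P)$ has $k$ disjoint $s$-$t$ paths, even when $k\le(1+\theta)d$, $n=O(d)$ and $\sigma=O(d^2)$. Under the Exponential Time Hypothesis, these instances cannot be decided in time $2^{o(n)}L^{O(1)}$.*

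**Proof.** We reduce from Subset Sum. We are given positive integers $a_1,\dots,a_N$ with sum $S$, and an integer $0<\tau<S$. We must decide whether $a\cdot x=\tau$ for some $x\in\{0,1\}^N$. By the sparsification lemma [10] and the standard reduction from 3-SAT, the Exponential Time Hypothesis excludes time $2^{o(N)}$ times a polynomial.

We may assume that there are either no solutions or at least $p=2N+9$ of them. To arrange this, append two items of weight $3^i(S+1)$ for each $0\le i<\ell$, and add $\sum_{i<\ell}3^i(S+1)$ to $\tau$. This multiplies the number of solutions by $2^\ell$, so $\ell=O(\log N)$ suffices.

*The middle of the polytope.* Let $R$ be the polygon with vertices $z_1=(-1,0)$, $z_2=(1,0)$ and
$$u_i=\big(\xi_i,-\tfrac12(1-\xi_i^2)\big),\qquad v_i=\big(\xi_i,\tfrac12(1-\xi_i^2)\big),\qquad \xi_i=\tfrac i{p+1},\quad1\le i\le p.$$
Take the join of $R$ and the cube $[0,1]^N$. It has dimension $N+3$, and every vertex of $R$ is adjacent to every vertex of the cube. Let the height be $a\cdot x$ on the cube, and $\tau$ plus the second coordinate on $R$.

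Truncate the join at heights $1/4$ and $S-1/4$. This removes only the cube vertices $\mathbf 0$ and $\mathbf 1$. The new bottom facet is the join of a simplex $\Delta^-$, with $N$ vertices, and the central projection $R^-$ of $R$ from $\mathbf 0$. The top facet is likewise the join of $\Delta^+$ and $R^+$. We mark the copies of the vertices of $R$ with the corresponding signs.

*The two ends.* Place a point $s$ slightly below the barycentre of the bottom facet. In the plane of $R$, the point $(0,2)$ is beyond the edges of the chain through the $v_i$, and beneath all other edges. Let $o$ be its central projection into the plane of $R^-$. Place $s'$ on the segment from $s$ to $o$, very near $s$.

Among the facets of the pyramid $\operatorname{conv}(R^-,s)$, the point $s'$ is beyond the triangles over that chain and beneath all others. Therefore, in $\operatorname{conv}(R^-,s,s')$, the vertex $s$ is adjacent to every $u_i^-$ and to no $v_i^-$. In the same way, use $(0,-2)$ to place $t$ and $t'$ above the top facet, so that $t$ is adjacent to every $v_i^+$ and to no $u_i^+$.

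With sufficiently small displacements, of polynomial size, each new point is beyond only the facet at which it is placed. The convex hull $P$ then consists of three pieces:

- the truncated join;
- the join of $\Delta^-$ with $\operatorname{conv}(R^-,s,s')$;
- the join of $\Delta^+$ with $\operatorname{conv}(R^+,t,t')$.

The facets of $P$ are those of the pieces, apart from the two shared facets. There are $O(N)$ of them, and they can be computed in polynomial time. The graph of $P$ is the union of the three graphs. Perturb the height into general position, preserving all strict comparisons between vertices. The source is $s$ and the sink is $t$.

*Correctness.* If there are distinct solutions $x_1,\dots,x_p$, then the $p$ paths
$$s,\ u_i^-,\ u_i,\ x_i,\ v_i,\ v_i^+,\ t$$
are monotone and disjoint.

Suppose there is no solution. Delete $s'$, $t'$, the vertices of $\Delta^-$ and $\Delta^+$, and $z_1,z_2$ with their four copies. These are $p-1$ vertices in all. Consider the set consisting of $s$, all $u_i^-,u_i,u_i^+$, and the cube vertices of height at least $\tau+1$. No remaining arc leaves this set. Indeed, a cube vertex above some $u_i$ has height at least $\tau+1$, and so lies above every $v_j$. Hence there are at most $p-1$ disjoint paths.

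*The parameters.* Taking a pyramid, with its apex at a height between those of $s$ and $t$, adds one to the dimension, to the number of facets, and to the maximum number of disjoint paths. After $\lceil(N+6)/\theta\rceil$ such steps, the threshold is $k=d+N+6\le(1+\theta)d$, and $n$ and $d$ are both $\Theta(N)$. There are $O(N)$ vertices outside the cube, and a monotone path has at most $N$ consecutive edges within it. So $\sigma=O(N^2)$. □

Theorem 3 is an asymptotic result. Its polynomial factor has high degree, and we have not implemented the algorithm. Unlike the operation count in Theorem 2, our bounds also depend on $L$, through the number of layers and the linear programming subroutines. We leave open whether $L$ can be removed from the length bound, whether $d$ disjoint monotone paths of quasi-polynomial total length always exist, and how hard it is to find $d+1$ paths.
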